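# Score estimation has three dimension-free regimes when the log-density is a deep neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

Cole and Lu showed that the score of a diffusion model can be learned at a dimension-independent rate when the log-density of the data relative to the Gaussian is a ReLU network of path norm $K$. Apart from factors depending on dimension and depth, their bound uses about $K^4t^{-6}\epsilon^{-4}$ samples for $L^2$ error $\epsilon$ at time $t$. We determine how far it can be improved. For two or more hidden layers, in high dimension and at small times, the minimax sample size is, up to logarithms,
$$\min\{K^{14}\epsilon^{-10},\ K^{8}t^{-1}\epsilon^{-6},\ K^{4}t^{-2}\epsilon^{-4}\}.$$
The lower bound comes from networks that confine a high-dimensional random pattern to a few thin slabs. One estimator attains the upper bound at all times. The second hidden layer is essential: with one hidden layer, the score of the data itself costs $\epsilon^{-6}$ samples instead of $\epsilon^{-10}$.

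## 1 Introduction

A score-based generative model (SGM) learns the scores $\nabla\log p_t$ of increasingly noisy versions of the data and uses them to reverse the noise. Under classical smoothness assumptions, the rate at which these scores can be learned deteriorates with the dimension. Cole and Lu (2024) proposed a different assumption. They consider densities
$$p_f(x)=\frac1Z\exp\Big(-\frac{\|x\|^2}{2}+f(x)\Big),\tag{1}$$
where $f$ is locally approximated by ReLU networks of depth $L$ and controlled path norm.

Suppose that these path norms are at most $K$. Their Proposition 2 then gives squared score error $O(\epsilon^2)$ at time $t$ from $C_{d,L}K^4t^{-6}\epsilon^{-4}$ samples, up to an arbitrarily small loss in the exponents. They conjecture that this can be improved, ask whether the prefactors can be made polynomial in $d$, and leave lower bounds open.

We find the best possible exponents. The factor $K^4\epsilon^{-4}$ is sharp at moderate noise, and $t^{-6}$ can be lowered to $t^{-2}$. As the noise decreases, however, the rate changes twice. The reason is that the path norm limits the total curvature of $f$. A network cannot oscillate rapidly everywhere at a large amplitude, so the hardest targets concentrate their oscillation on a set of small probability. A second hidden layer lets them place a high-dimensional learning problem inside that set.

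### 1.1 Our contributions

1. We construct targets with two hidden layers that give a lower bound with three regimes, jointly in the sample size, the time and the path norm.
2. We prove a matching upper bound. Its prefactor is polylogarithmic in the dimension and polynomial in the depth, and it needs no early stopping.
3. We determine the closure of the set of pairs $(a,b)$ for which $C_dt^{-a}\epsilon^{-b}$ samples suffice in every dimension. It is a convex region with vertices $(0,10)$, $(1,6)$ and $(2,4)$.
4. We show that the best dimension-independent exponent for the squared error of the clean score is $1/3$ with one hidden layer and $1/5$ at every greater depth.

### 1.2 Related work

Oko et al. (2023) and Wibisono et al. (2024) obtained minimax results for diffusion models and scores under smoothness assumptions. The closest analogue of our result is that of Dou et al. (2024), who determined the score risk across noise levels for Hölder densities. The exponents for these classes depend on the dimension.

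Boffi et al. (2024) and Liu et al. (2026) give upper bounds for shallow score networks. Dogariu and Bruna (2026) prove lower bounds on the width of such networks. Our lower bound concerns sample size and applies to every estimator. The preprint arXiv:2612.27425 exhibits other classes for which the score is exponentially harder to learn than the distribution. For the present class the gap is polynomial.

The function spaces below were developed by E and Wojtowytsch (2020). Nakhleh and Nowak (2026) bound their entropy and show that depth does not permit rapid oscillation along a line. We know of no earlier matching bounds for score estimation over these spaces. Techniques taken from other work are credited in the appendix.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\gamma_d$ for the standard Gaussian density, $u^+=\max(u,0)$, and $p[\phi]=\int\phi\,dp$. The empirical measure of the sample $X^1,\dots,X^N$ is $P_N$. The letters $c,C$ denote positive absolute constants that may change from line to line. Other dependence is shown by subscripts.

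## 2 Background

### 2.1 A primer on SGMs

The forward process is $dX_t=-X_t\,dt+\sqrt2\,dW_t$, and $p_t$ is its density when $X_0\sim p$. Put $\sigma_t^2=1-e^{-2t}$ and
$$\mathsf P_t\phi(x)=\int\phi(e^{-t}x+\sigma_tu)\gamma_d(u)\,du.$$
If $p=e^F\gamma_d$, reversibility gives $p_t=\gamma_d\,\mathsf P_te^F$. When $p$ and $t$ are understood, we write
$$\widetilde\phi(x)=\mathbb E[\phi(X_0)\mid X_t=x]=\frac{\mathsf P_t(\phi e^F)(x)}{\mathsf P_te^F(x)}.\tag{2}$$
The forward process therefore sends a density $p(1+\phi)$ to $p_t(1+\widetilde\phi)$.

### 2.2 Neural networks

Let $\mathcal V_0=\{x\mapsto w\cdot x+b:\|w\|_1\le1,\ b\in\mathbb R\}$. Let $\mathcal V_L$ be the closure, under locally uniform convergence, of the finite sums
$$b+\sum_ia_iz_i^+,\qquad b\in\mathbb R,\quad\sum_i|a_i|\le1,\quad z_i\in\mathcal V_{L-1}.$$
Finite networks with $L$ hidden layers are dense in $\mathcal V_L$. The path seminorm is $\|f\|_{(L)}=\inf\{K>0:f\in K\mathcal V_L\}$. Since $z=\lim_{b\to\infty}((z+b)^+-b)$, the sets $\mathcal V_L$ increase with $L$.

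Cole and Lu also count biases. Appendix F shows that the two conventions differ by at most one layer and a factor of three.

## 3 Problem and main results

**Assumption 1.** The data density has the form (1) with $\|f\|_{(L)}\le K$, where $L\ge1$ and $K\ge1$.

Denote this class by $\mathcal P_{L,K}$. It contains all targets of Cole and Lu whose approximating networks have $L$ hidden layers and path norm at most $K$. We study the minimax risk from $N$ independent samples,
$$\mathcal R_{L,K}(N,t)=\inf_{\widehat{\mathbf s}}\sup_{p\in\mathcal P_{L,K}}\mathbb E\,\|\widehat{\mathbf s}-\nabla\log p_t\|_{L^2(p_t)}^2.$$
Throughout, $N\ge\max(3,K^4)$ and $\nu=K^4/N$. Define
$$\rho_t(v)=\min\Big\{K^2v^{1/5},\ \Big(\frac{K^4v}{t}\Big)^{1/3},\ \frac{v^{1/2}}t\Big\},\qquad\rho_0(v)=K^2v^{1/5}.$$

### 3.1 General results

**Proposition 1 (Lower bound for score estimation).** There is an absolute constant $C$ such that, with $\Lambda=(2N^{1/d}\log N)^C$, for all $d\ge2$, $L\ge2$ and $0\le t\le\Lambda^{-1}$,
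$$\mathcal R_{L,K}(N,t)\ge\Lambda^{-1}\rho_t(\nu).$$
The bound already holds for continuously differentiable $f$.

**Proposition 2 (Upper bound for score estimation).** For every $d,L\ge1$ there is an estimator $\widehat p\in\mathcal P_{L,K}$ such that, for every $p\in\mathcal P_{L,K}$ and $t\ge0$,
$$\mathbb E\,\|\nabla\log\widehat p_t-\nabla\log p_t\|^2_{L^2(p_t)}\le CL^{3/2}\log^{7/2}(Nd)\,\rho_{\bar t}(\nu),\qquad\bar t=\min(t,K^{-2}).$$

If $d\ge\log N$, then $\Lambda$ is polylogarithmic. At any fixed depth $L\ge2$, the two bounds then agree up to powers of $\log(Nd)$ for all $t\le\min(K^{-2},\Lambda^{-1})$. The three regimes are as follows.

| Range of $K^2t$ | $\rho_t(\nu)$ | Samples for error $\epsilon$ | Support of the hard perturbation |
|---|---|---|---|
| $[0,\nu^{2/5}]$ | $K^{14/5}N^{-1/5}$ | $K^{14}\epsilon^{-10}$ | one thin slab |
| $[\nu^{2/5},\nu^{1/4}]$ | $K^{8/3}(Nt)^{-1/3}$ | $K^8t^{-1}\epsilon^{-6}$ | several slabs of width about $\sqrt t$ |
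| $[\nu^{1/4},1]$ | $K^2t^{-1}N^{-1/2}$ | $K^4t^{-2}\epsilon^{-4}$ | a set of constant probability |

In fixed dimension, Proposition 1 loses only $C/d$ in the exponent. It therefore also limits bounds whose prefactors depend arbitrarily on $d$. Fix $L\ge2$, and let $N^*(\epsilon,t)$ be the least $N$ with $\mathcal R_{L,1}(N,t)\le\epsilon^2$. Call $(a,b)$ *admissible* if, for every $d$, there is $C_d$ such that $N^*(\epsilon,t)\le C_dt^{-a}\epsilon^{-b}$ for all $\epsilon,t\in(0,1]$.

**Proposition 3 (All dimension-independent exponents).** The closure of the set of admissible pairs is
$$\{(a,b):\ a\ge0,\quad b\ge4,\quad2a+b\ge8,\quad4a+b\ge10\}.$$

The pair $(6,4)$ of Cole and Lu lies on the edge $b=4$, which ends at $(2,4)$.

The upper bound has two ingredients. For positive densities $p,q$, put
$$\tau_{p,q}=\frac{p-q}{p+q},\qquad D(p,q)=\int\tau_{p,q}^4\,\frac{p+q}2\,dx\le1.$$

**Proposition 4 (Stability of the score).** For $p,q\in\mathcal P_{L,K}$ and $t\ge0$,
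$$\|\nabla\log p_t-\nabla\log q_t\|^2_{L^2(p_t)}\le C\sqrt{\log(2d)}\;\rho_{\bar t}(D(p,q)).$$

**Proposition 5 (Fourth-order density estimation).** There is an estimator $\widehat p\in\mathcal P_{L,K}$ with $\mathbb E\,D(p,\widehat p)\le CL^3\log^6(Nd)\,\nu$ for every $p\in\mathcal P_{L,K}$.

### 3.2 Examples

**Infinite-width shallow networks.** The main example of Cole and Lu takes $f$ in the Barron space, so $L=1$. Here the clean score is easier to learn.

**Proposition 6 (One hidden layer).** For every $d\ge1$,
$$cN^{-1/3}\le\mathcal R_{1,K}(N,0)\le C_{d,K}(\log N/N)^{1/3}.$$

Together with Proposition 1, this separates one hidden layer from two in every sufficiently large fixed dimension.

**Sampling with the clean score.** Cole and Lu discuss a reviewer's observation that, for bounded $f$, one could run Langevin dynamics with an estimate of $\nabla\log p_0$. For $K=1$, our lower bound holds even with $|f|\le1$ (Appendix C). In high dimension, learning that score to error $\epsilon$ therefore costs about $\epsilon^{-10}$ samples. By contrast, $TV\le D^{1/4}$, so Proposition 5 learns the distribution from about $\epsilon^{-4}$ samples. An analysis that requires clean score error $\epsilon$ to obtain total variation error $\epsilon$ is necessarily far from optimal.

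## 4 Conclusion

We have determined the dimension-independent rates of score estimation for deep log-relative densities of bounded path norm. Several questions remain. Our estimator is based on pairwise tests and is not claimed to be computationally efficient. We do not know whether denoising score matching attains the first two regimes. The upper bound does not cover path norms that grow with the radius or the accuracy. The exact exponents in each fixed dimension, and the sharp dependence on $K$ for $t>K^{-2}$, are also open.

# Appendix

## A Properties of the score function and process density

**Lemma 1.** Let $p=e^F\gamma_d$ be a probability density, with $F$ being $A$-Lipschitz.

(i) For every unit vector $e$ and $u\ge0$, we have $p[(e\cdot x)^2]\le(1+A)^2$ and $p(|e\cdot x|>A+u)\le2e^{-u^2/2}$.

(ii) $\|x+\nabla\log p_t(x)\|\le A$.

(iii) For bounded Lipschitz $\phi$,
$$\|\nabla\widetilde\phi\|_{L^2(p_t)}\le\|\nabla\phi\|_{L^2(p)}+A\|\phi\|_{L^2(p)},\tag{3}$$
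$$\|\nabla\widetilde\phi\|_{L^2(p_t)}\le(t^{-1/2}+A)\|\phi\|_{L^2(p)}\qquad(t>0).\tag{4}$$

*Proof.* Let $v=p[(e\cdot x)^2]$. Integration by parts gives $v=1+p[(e\cdot x)\partial_eF]\le1+A\sqrt v$, so $\sqrt v\le1+A$. Translating the Gaussian gives $p[\exp(u\,e\cdot x)]\le\exp(u^2/2+A|u|)$, and Markov's inequality completes (i). Part (ii) follows from $\nabla\mathsf P_t=e^{-t}\mathsf P_t\nabla$.

For (iii) we may assume $t>0$. Given $X_t=x$, write $X_0=e^{-t}x+\sigma_tU$. The conditional density of $U$ is proportional to $\exp(F(e^{-t}x+\sigma_tu))\gamma_d(u)$. By (i),
$$\mathbb E_x(e\cdot U)^2\le(1+A\sigma_t)^2,\tag{5}$$
where the subscript denotes this conditioning. Differentiating (2) through the integrand, or through the Gaussian kernel, gives
$$\nabla\widetilde\phi(x)=e^{-t}\big(\mathbb E_x\nabla\phi+\operatorname{Cov}_x(\phi,\nabla F)\big)=\frac{e^{-t}}{\sigma_t}\operatorname{Cov}_x(\phi,U).$$
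By Cauchy–Schwarz in each unit direction, the two covariance vectors have norms at most $A(\mathbb E_x\phi^2)^{1/2}$ and $(1+A\sigma_t)(\mathbb E_x\phi^2)^{1/2}$. Take $L^2(p_t)$ norms and use $e^{-t}/\sigma_t\le t^{-1/2}$. ∎

## B High-level proof sketch

Take $K=1$ and ignore logarithms.

### B.1 Proof overview of the lower bound

We multiply a product density by $1+\delta\psi(z)g(y)$. Here $\psi$ is a one-dimensional wave of wavelength $\ell$, supported on a set of probability $\mu$, and $g$ is a random pattern in other coordinates. A second hidden layer can form this product at a cost equal to the sum of the costs of $\delta\psi$ and $\delta g$.

There are three constraints. The path norm of the wave requires $\delta\mu\le\ell^2$. The pattern can carry $\delta^{-2}$ bits, which cannot be learned if $N\delta^4\mu\le1$. The wave must fit in its support and survive the noise, so $\sqrt t\le\ell\le\mu$. Maximizing the score error $\delta^2\mu/\ell^2$ gives the three regimes. The two extreme regimes resemble the sparse and dense cases of Donoho et al. (1996).

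### B.2 Proof overview of the upper bound

Proposition 5 shows that relative density errors larger than $\lambda$ occupy probability at most about $1/(N\lambda^4)$. The remaining errors have Dirichlet energy $O(\lambda)$, because a network of any depth is a difference of convex Lipschitz functions. We split the error at height $\lambda$ and apply (3) and (4).

## C Proofs for the lower bound

We use the composition rules (10) and (11) of Appendix F. Fix a smooth compactly supported $\theta:\mathbb R\to[-2,2]$ with $\theta(u)=u$ on $[-1,1]$.

**Lemma 2 (The wave).** Let $1/K\le s\le1$, $\ell>0$ and $m\in\{1,2,\dots\}$, with $\mu:=m\ell/s\le1$ and $64\sqrt t\le\ell$. Define
$$\varphi(z)=-\tfrac1{12}\sqrt{1+z^2/s^2},\qquad q\propto e^\varphi\gamma_1,\qquad\psi(z)=\sin^3(\pi z/\ell)\,\mathbf 1_{|z|\le m\ell}.$$
Then $\|\varphi\|_{(1)}\le K/4$, $\|\psi\|_{(1)}\le Cm/\ell$, $q[\psi]=0$, $q[\psi^2]\le C\mu$, and
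$$q_t[(\widetilde\psi')^2]\ge c\mu/\ell^2.$$

*Proof.* The seminorm bounds follow from (10). The density $q$ is even and $\psi$ is odd, so $q[\psi]=0$. The normalizing constant $\gamma_1[e^\varphi]$ lies between $cs$ and $Cs$. Hence $q\le C/s$, which bounds $q[\psi^2]$.

Let $|z|\le s$. Since $\sigma_t\le s$, Jensen's inequality gives $\mathsf P_te^\varphi(z)\ge c$, so $q_t(z)\ge c/s$. By (5),
$$\mathbb E[|X_0-z|\mid X_t=z]\le t+2\sigma_t\le4\sqrt t.$$
Since $\psi$ is $4/\ell$-Lipschitz, $|\widetilde\psi(z)-\psi(z)|\le1/4$.

Divide $[-m\ell,m\ell]$ into $4m$ intervals of length $\ell/2$. Across each, $\psi$ changes by $1$ in absolute value, so $\widetilde\psi$ changes by at least $1/2$. Cauchy–Schwarz gives $\int_{-m\ell}^{m\ell}(\widetilde\psi')^2\ge2m/\ell$. Multiplying by $c/s$ finishes the proof. ∎

The next lemma uses a trigonometric packing, as in Klusowski and Barron (2017). We also spread the base measure over a region whose size is proportional to $K$. This lowers the cost of each pattern and produces the fourth power in $\nu$.

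**Lemma 3 (The patterns).** Let $k\ge1$ and $M\ge64$ be integers, $n=\lceil M^{1/k}\rceil$ and $B=kn$. There are a density $Q\propto e^H\gamma_k$, a set $\Xi$ with $\log|\Xi|\ge M/16$, and functions $(G_\xi)_{\xi\in\Xi}$ with the following properties. The functions $H$ and $G_\xi$ are $C^1$, and
$$\|H\|_{(1)}\le K/4,\qquad\|G_\xi\|_{(1)}\le CB^5\sqrt M/K.$$
For $t\le cB^{-6}$ and $\xi\ne\xi'$, the functions $g_\xi=\theta(G_\xi)$ satisfy
$$\|\widetilde g_\xi-\widetilde g_{\xi'}\|_{L^2(Q_t)}\ge c/B.$$

*Proof.* **Step 1: the base measure.** Put $r=K/(12k)$ and
$$H(y)=\tfrac12\sum_{j=1}^k\Big(y_j^2-\big((|y_j|-r)^+\big)^2\Big).$$
By (10), $\|H\|_{(1)}\le3rk=K/4$. Under $Q$ the coordinates are independent, and each has a unimodal density with maximum $1/(2r+\sqrt{2\pi})$. Also $Q(\|y\|_\infty>r+u)\le ke^{-u^2/2}$.

Set $\kappa=4\pi k/(2r+\sqrt{2\pi})$. Then $\kappa(1+r)\le Ck$ and $\kappa\le Ck^2/K$. An equally spaced Riemann sum of a unimodal density differs from $1$ by at most the mesh times the maximum, as one sees by counting grid points in each level set. Thus the density of $\kappa y_j$ modulo $2\pi$, relative to the uniform law, is at least $1-1/(2k)$. The law of $\kappa y$ on the torus consequently dominates one half of the uniform law.

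**Step 2: a packing.** Choose $\Omega\subset\{1,\dots,n\}^k$ with $|\Omega|=M$. For $\xi\in\{\pm1\}^\Omega$ let
$$T_\xi(v)=\frac1{C_1B\sqrt M}\sum_{\omega\in\Omega}\xi_\omega\cos(\omega\cdot v).$$
Bernstein's inequality $\|\partial_jT_\xi\|_\infty\le n\|T_\xi\|_\infty$ shows that $\|T_\xi\|_\infty$ is at most twice the maximum of $|T_\xi|$ on a grid of $(7B)^k$ points. By Hoeffding's inequality and a union bound, at least half of all sign vectors have $\|T_\xi\|_\infty\le1$, for a large absolute $C_1$.

A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. Greedy selection therefore gives a set $\Xi$ of at least $e^{M/8}/2\ge e^{M/16}$ vectors with $\|T_\xi\|_\infty\le1$ and mutual distances at least $M/4$. For distinct $\xi,\xi'\in\Xi$, put $\Delta(y)=T_\xi(\kappa y)-T_{\xi'}(\kappa y)$. Parseval's identity and Step 1 give $\|\Delta\|_{L^2(Q)}\ge1/(2C_1B)$.

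**Step 3: the effect of noise.** The function $\Delta$ is $2\kappa n\sqrt k$-Lipschitz. Let $Y_t$ be the forward process started from $Q$. Conditional expectation is the best $L^2$ predictor, so
$$\|\Delta(Y_0)-\widetilde\Delta(Y_t)\|_{L^2}\le\|\Delta(Y_0)-\Delta(e^tY_t)\|_{L^2}\le2\kappa nk\sqrt{e^{2t}-1}\le CB^2\sqrt t.$$
For $t\le cB^{-6}$, it follows that $\|\widetilde\Delta\|_{L^2(Q_t)}\ge1/(4C_1B)$.

**Step 4: truncation.** Let $S$ be the least multiple of $2\pi$ above $B\kappa(r+C_2B)$, where $C_2$ is a large absolute constant. Then $S\le CB^3$. Define $G_\xi(y)$ by the formula for $T_\xi(\kappa y)$, with $\cos u$ replaced by the $C^1$ function $\cos(\min(|u|,S))$. By (10),
$$\|G_\xi\|_{(1)}\le\frac{\sqrt M}{C_1B}\,B\kappa(1+2S)\le CB^5\sqrt M/K.$$
We have $g_\xi(y)=T_\xi(\kappa y)$ whenever $\|y\|_\infty\le r+C_2B$. The $L^2(Q)$ distance between these two functions is thus at most $3\sqrt k\,e^{-C_2^2B^2/4}\le1/(16C_1B)$. Conditional expectation contracts $L^2$, so Step 3 leaves a separation of at least $1/(8C_1B)$. ∎

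*Proof of Proposition 1.* It suffices to treat $L=2$.

**Step 1: parameters.** Put $\ell_0=64\sqrt t$, $u=K\ell_0$ and $s=\max(1/K,\ell_0)$. For a large enough exponent in $\Lambda$, we have $s\le1$. Choose the remaining parameters as follows.

| Case | $\delta$ | $\ell$ | $m$ |
|---|---|---|---|
| $u\le\nu^{1/5}$ | $\nu^{1/5}$ | $\delta/K$ | $1$ |
| $\nu^{1/5}<u\le\nu^{1/8}$ | $(\nu/u^2)^{1/3}$ | $\ell_0$ | $\lfloor u/\delta\rfloor$ |
| $u>\nu^{1/8}$ | $\nu^{1/4}$ | $\ell_0$ | $\lfloor s/\ell\rfloor$ |

We claim that Lemma 2 applies and that
$$\nu^{1/4}\le\delta\le1,\qquad\frac{\delta m}\ell\le K,\qquad\delta^4\mu\le\nu,\qquad\frac{\delta^2\mu}{\ell^2}\ge c\rho_t(\nu).\tag{6}$$

- In the first case, $\ell\ge\ell_0$, $\mu=\delta$ and $\delta^2\mu/\ell^2=K^2\nu^{1/5}$.
- In the second, $u/\delta=(u^5/\nu)^{1/3}\ge1$. The number $\mu=mu$ lies between $u^2/(2\delta)$ and $u^2/\delta=(u^8/\nu)^{1/3}\le1$. Hence $\delta^4\mu\le\nu$ and $\delta^2\mu/\ell^2\ge K^2\delta/2=c(K^4\nu/t)^{1/3}$.
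- In the third, $1/2\le\mu\le1$ and $\delta m/\ell\le K\delta\max(u^{-2},u^{-1})\le K$. Also $\delta^2\mu/\ell^2\ge c\sqrt\nu/t$.

The other inequalities in (6) are immediate.

Apply Lemma 3 with $M=\lceil64K^4/\delta^2\rceil\le65N$ and $k=\min(d-1,\lceil\log N\rceil)$. Then $2\le B\le CN^{2/d}\log N$, so its condition on $t$ follows from $t\le\Lambda^{-1}$.

**Step 2: the targets.** Write $x=(z,y,x')\in\mathbb R\times\mathbb R^k\times\mathbb R^{d-k-1}$. Let $\delta'=c_0B^{-5}\delta$, with $c_0\le1/8$ a small absolute constant, and set
$$p^\circ(x)=q(z)Q(y)\gamma_{d-k-1}(x'),\qquad p^\xi(x)=p^\circ(x)\big(1+\delta'\psi(z)g_\xi(y)\big).$$
These are probability densities because $q[\psi]=0$. Up to a constant, the log-relative density of $p^\xi$ is the $C^1$ function
$$f_\xi=\varphi+H+\log\big(1+\delta'\theta(\psi)\theta(G_\xi)\big).$$
By (11), (6) and the two lemmas,
$$\|f_\xi\|_{(2)}\le\frac K2+C\delta'\Big(\frac m\ell+\frac{B^5\sqrt M}K\Big)\le K.$$

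**Step 3: separation of the scores.** The coordinate blocks are independent under $p^\circ$, so $p^\xi_t=p^\circ_t(1+\delta'\widetilde\psi\widetilde g_\xi)\ge p_t^\circ/2$. Differentiating gives
$$\partial_z\log p_t^\xi-\partial_z\log p_t^{\xi'}=\frac{\delta'\,\widetilde\psi'\,(\widetilde g_\xi-\widetilde g_{\xi'})}{(1+\delta'\widetilde\psi\widetilde g_\xi)(1+\delta'\widetilde\psi\widetilde g_{\xi'})}.$$
The denominator is at most $9/4$. By Lemmas 2 and 3 and (6), distinct scores have squared $L^2(p_t^\circ)$ distance at least
$$c\,\delta'^2\mu\ell^{-2}B^{-2}\ge cB^{-12}\rho_t(\nu).$$

**Step 4: testing.** Bounding relative entropy by the $\chi^2$ divergence and using (6),
$$N\,KL(p^\xi\,\|\,p^\circ)\le CN\delta'^2\mu\le Cc_0^2K^4/\delta^2\le M/64.$$
By Fano's inequality, every estimator of a uniform $\xi\in\Xi$ errs with probability at least
$$1-\frac{M/64+\log2}{M/16}\ge\frac12.$$
Apply this to the rule that selects the score nearest to $\widehat{\mathbf s}$ in $L^2(p_t^\circ)$. When the rule errs, $\widehat{\mathbf s}$ is at least half the minimum separation away from the true score. Since $p_t^\xi\ge p_t^\circ/2$, the risk is at least $cB^{-12}\rho_t(\nu)\ge\Lambda^{-1}\rho_t(\nu)$. ∎

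When $K=1$ we have $s=1$, and the same proofs work with $\varphi=0$ and $r=0$. Then $p^\circ=\gamma_d$ and $|f_\xi|\le1$.

## D Generalization error of the score estimate

The first proof uses the truncation method for elliptic equations with measure data (Boccardo and Gallouët, 1989).

*Proof of Proposition 4.* Write $\bar p=(p+q)/2$, $D=D(p,q)$, $h=\log(p/q)$ and $\tau=\tau_{p,q}=\tanh(h/2)$. We may assume $D>0$. By Lemma 5, the log-relative densities of $p$ and $q$ are $K$-Lipschitz, and hence so is that of $\bar p$. Also
$$\nabla\tau=\tfrac12(1-\tau^2)\nabla h,\qquad\|\nabla\tau\|\le K.$$

**Step 1: reduction to a linear operator.** Take conditional expectations under $\bar p$. Then $p_t=\bar p_t(1+\widetilde\tau)$ and $q_t=\bar p_t(1-\widetilde\tau)$, so
$$\nabla\log(p_t/q_t)=\frac{2\nabla\widetilde\tau}{1-\widetilde\tau^2}.$$
The set $\{|\widetilde\tau|>1/2\}$ has $\bar p_t$-probability at most $16D$. On it we use $\|\nabla\log(p_t/q_t)\|\le2K$, from Lemma 1(ii). Since $p_t\le2\bar p_t$,
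$$\|\nabla\log(p_t/q_t)\|_{L^2(p_t)}^2\le C\|\nabla\widetilde\tau\|^2_{L^2(\bar p_t)}+CK^2D.\tag{7}$$
Note that $K^2D\le\rho_{\bar t}(D)$, because $D\le1$ and $K^2\bar t\le1$.

**Step 2: small errors have small energy.** For $0<\lambda\le1$, let $\tau_\lambda$ be $\tau$ clipped to $[-\lambda,\lambda]$. By Lemma 5, $h=h_1-h_2$ with $h_i$ convex and $\|\nabla h_i\|_1\le2K$.

If $\phi\ge0$ is bounded and Lipschitz, then $\phi\bar p$ is a nonnegative function in $W^{1,1}$. The distributional Laplacian of $h_i$ is nonnegative, so $\int\nabla(\phi\bar p)\cdot\nabla h_i\le0$. Consequently
$$\bar p[\nabla\phi\cdot\nabla h_i]\le2K\|\phi\|_\infty\;\bar p\big[K+\|x\|_\infty\big]\le CK^2\sqrt{\log(2d)}\,\|\phi\|_\infty,$$
where the last step uses Lemma 1(i). Apply this to $(\phi,h_i)=(\lambda+\tau_\lambda,h_1)$ and $(\lambda-\tau_\lambda,h_2)$, and add. Since $\|\nabla\tau_\lambda\|^2\le\frac12\nabla\tau_\lambda\cdot\nabla h$ almost everywhere,
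$$\|\nabla\tau_\lambda\|_{L^2(\bar p)}^2\le CK^2\sqrt{\log(2d)}\,\lambda.\tag{8}$$

**Step 3: large errors are rare.** The function $\tau-\tau_\lambda$ and its gradient vanish almost everywhere outside $\{|\tau|>\lambda\}$. Hence
$$\|\tau-\tau_\lambda\|^2_{L^2(\bar p)}\le D/\lambda^2,\qquad\|\nabla(\tau-\tau_\lambda)\|^2_{L^2(\bar p)}\le K^2D/\lambda^4.$$
Apply (3) and (8) to $\tau_\lambda$, and either (3) or (4) to the remainder. This yields
$$\|\nabla\widetilde\tau\|^2_{L^2(\bar p_t)}\le CK^2\sqrt{\log(2d)}\,\lambda+C\min\Big\{\frac{K^2D}{\lambda^4},\frac D{\bar t\lambda^2}\Big\}.$$
The choice $\lambda=D^{1/5}$ gives the first term of $\rho_{\bar t}(D)$, including at $t=0$. The choice $\lambda=(D/(K^2\bar t))^{1/3}$ gives the second. If this $\lambda$ exceeds $1$, the second term exceeds the first and is not needed. The third term follows by applying (4) directly to $\tau$, since $\bar p[\tau^2]\le\sqrt D$. Substitution in (7) completes the proof. ∎

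For Proposition 5 we localize with covers in the supremum norm, following Srebro et al. (2010). Put $\zeta(u)=u^3-u^4/8$, and let $\xi_i$ be independent uniform signs.

**Lemma 4.** Let $A\ge1$. Suppose that $\mathcal T\subset[-1,1]^N$ has an $\ell_\infty$ cover of radius $a$ and log-cardinality at most $A/a^2$, for every $1/(2N)\le a\le1$. Then
$$\mathbb E\sup_{v\in\mathcal T}\sum_{i=1}^N\Big(\xi_i\zeta(v_i)-\frac{v_i^4}8\Big)\le CA\log^2N.$$

*Proof.* Let $a_j=2^{-j}$ and $J=\lceil\log_2N\rceil$. In a cover of radius $a_j$, replace every coordinate $u$ of every center by $\operatorname{sign}(u)(|u|-a_j)^+$. Each $v\in\mathcal T$ then has a modified center $v^j$ with
$$\|v-v^j\|_\infty\le2a_j,\qquad|v_i^j|\le|v_i|\quad\text{for all }i.$$
Set $v^0=0$. Since $|\zeta'(u)|\le4u^2$ on $[-1,1]$, the coordinatewise increment $\Delta^j=\zeta(v^j)-\zeta(v^{j-1})$ satisfies $\|\Delta^j\|_2\le24a_j\|v\|_4^2$.

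There are at most $e^{2A/a_j^2}$ increments at level $j$. Let $W_j$ be the maximum of $|\xi\cdot\Delta^j|/\|\Delta^j\|_2$ over them, with $0/0=0$. Hoeffding's inequality gives $\mathbb EW_j^2\le CA/a_j^2$. Thus $W=\sum_{j=1}^Ja_jW_j$ satisfies $\mathbb EW^2\le CAJ^2$.

Replacing $v$ by $v^J$ changes $\sum_i\xi_i\zeta(v_i)$ by at most $8Na_J\le8$. The sum in the statement is therefore at most
$$8+24W\|v\|_4^2-\|v\|_4^4/8\le8+CW^2.\qquad∎$$

*Proof of Proposition 5.* **Step 1: the estimator.** We use the pairwise testing scheme of Baraud et al. (2017), with a cubic statistic. For $q,r\in\mathcal P_{L,K}$, put
$$T(q,r)=\Big(P_N-\frac{q+r}2\Big)[\tau_{r,q}^3]=-T(r,q).$$
Let $\widehat p$ minimize $\sup_rT(q,r)$ over $q$, to within $1/N$. After normalizing $f(0)=0$, the class is compact under locally uniform convergence and $T$ is continuous. The choice can thus be made measurably from a countable dense subset.

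Let $p$ be the true density, and set
$$S=\sup_q\Big\{(p-P_N)[\tau_{p,q}^3]-\tfrac14p[\tau_{p,q}^4]\Big\}.$$
We have $T(q,p)=D(p,q)-(p-P_N)[\tau_{p,q}^3]$ and $p[\tau_{p,q}^4]\le2D(p,q)$. Hence $T(q,p)\ge D(p,q)/2-S$ for every $q$. Antisymmetry gives $\sup_rT(p,r)\le S$. It follows that $T(\widehat p,p)\le S+1/N$, and so
$$D(p,\widehat p)\le4S+2/N.$$

**Step 2: symmetrization.** With $\tau=\tau_{p,q}$, the expression defining $S$ equals $(p-P_N)[\zeta(\tau)]-\frac18(p+P_N)[\tau^4]$. As in Liang et al. (2015), replace $p$ by an independent empirical measure using Jensen's inequality, and exchange the two samples at random. The second term is invariant under these exchanges, so
$$\mathbb ES\le\frac2N\,\mathbb E\sup_q\sum_{i=1}^N\Big(\xi_i\zeta(\tau_{p,q}(X^i))-\tfrac18\tau_{p,q}(X^i)^4\Big).\tag{9}$$

**Step 3: covering.** Condition on the sample and let $R=\max(1,\max_i\|X^i\|_\infty)$. A class *$a$-shatters* points $x_i$ if there are thresholds $r_i$ such that, for every sign vector $\xi$, some member $g$ has $\xi_i(g(x_i)-r_i)\ge a$ for all $i$.

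We have $\tau_{p,q}=\tanh((f-g)/2)$, where $f=\log(p/\gamma_d)$ is fixed and $g=\log(q/\gamma_d)\in K\mathcal V_L$. Any set that is $a$-shattered by these functions is therefore $2a$-shattered by $K\mathcal V_L$. For $a\le1$, Lemma 7 bounds the size of such a subset of the sample by $CK^2R^2L^3\log(2d)/a^2$.

We now use the following theorem (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). If a $[-1,1]$-valued class on $N$ points $(a/4)$-shatters no more than $V$ points, where $0<a\le1$, then it has an $\ell_\infty$ cover of radius $a$ and log-cardinality at most $C(1+V)\log^2(2N/a)$.

Lemma 4 thus applies with $A=CK^2R^2L^3\log(2d)\log^2N$. Lemma 1(i) gives $\mathbb ER^2\le CK^2\log(Nd)$. By (9), $\mathbb ES\le CK^4L^3\log^6(Nd)/N$, and Step 1 finishes the proof. ∎

*Proof of Proposition 2.* The function $\rho_{\bar t}$ is increasing and concave, and $\rho_{\bar t}(Av)\le\sqrt A\,\rho_{\bar t}(v)$ for $A\ge1$. Combine Propositions 4 and 5 using Jensen's inequality. ∎

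## E Admissible exponents and proofs for concrete examples

*Proof of Proposition 3.* For $K=1$, the inequality $\rho_t(1/N)\le\epsilon^2$ is equivalent to
$$N\ge\min(\epsilon^{-10},\ t^{-1}\epsilon^{-6},\ t^{-2}\epsilon^{-4}).$$
This minimum is at most every weighted geometric mean of its terms. It is also at most $\epsilon^{-10}$, so the logarithms in Proposition 2 are absorbed by an arbitrarily small increase in $b$. The closure of the admissible set therefore contains the convex hull of $(0,10),(1,6),(2,4)$ and all coordinatewise larger pairs. This is the stated region.

Conversely, let $(a,b)$ be admissible. Fix $\vartheta>0$ and put $t=N^{-\vartheta}$. Then $\rho_t(1/N)=N^{-r}$, where
$$r=\max\Big\{\frac15,\ \frac{1-\vartheta}3,\ \frac12-\vartheta\Big\}.$$
Let $C$ be the constant of Proposition 1, and fix $d\ge2$ with $d>C/\vartheta$. For large $N$, the risk exceeds $\epsilon^2:=N^{-r-2C/d}$. The risk is nonincreasing in the sample size, so
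$$N<N^*(\epsilon,t)\le C_dN^{a\vartheta+b(r/2+C/d)}.$$
Letting $N\to\infty$ and then $d\to\infty$ gives $a\vartheta+br/2\ge1$. The four required inequalities follow from $\vartheta\to\infty$, $\vartheta\to0$, $\vartheta=1/4$ and $\vartheta=2/5$. ∎

*Proof of Proposition 6.* For the lower bound, take $\psi$ as in Lemma 2 with $m=1$ and $\ell=N^{-1/3}$. Compare $f_0=0$ with $f_1=c_0\ell\psi(x_1)$. For small $c_0$, we have $\|f_1\|_{(1)}\le1$ and
$$KL(p_{f_0}\|p_{f_1})=\log\gamma_d[e^{f_1}]\le Cc_0^2\ell^3\le1/(2N).$$
Both densities are comparable to $\gamma_d$, and their scores have squared $L^2(\gamma_d)$ distance at least $c\ell$. Le Cam's two-point argument gives the claim.

For the upper bound, let $\ell=(\log N/N)^{1/3}$ and $\chi(v)=\min(1,v^+/\ell)$. Consider the vector fields
$$\mathbf u(x)=\sum_ia_iw_i\,\chi(w_i\cdot x+b_i),\qquad\|w_i\|=1,\quad\sum_i|a_i|\le K.$$
Their divergence is $\ell^{-1}\sum_ia_i\mathbf 1\{0<w_i\cdot x+b_i<\ell\}$. Let $\widehat{\mathbf u}$ minimize $P_N[J_{\mathbf u}]$ to within $1/N$, where
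$$J_{\mathbf u}=\|\mathbf u\|^2-2x\cdot\mathbf u+2\operatorname{div}\mathbf u,$$
and return $-x+\widehat{\mathbf u}$. Integration by parts gives $p[J_{\mathbf u}]=\|\mathbf u-\nabla f\|_{L^2(p)}^2-\|\nabla f\|^2_{L^2(p)}$. The risk is thus at most
$$\inf_{\mathbf u}\|\mathbf u-\nabla f\|^2_{L^2(p)}+2\,\mathbb E\sup_{\mathbf u}|(P_N-p)[J_{\mathbf u}]|+1/N.$$

The marginal density of $p$ in a unit direction $w$ is at most $\int|\partial_wp|\le2K+1$. Every slab of width $\ell$ therefore has probability at most $3K\ell$. Replacing the step functions in the gradient of a finite network by $\chi$ costs at most $3K^3\ell$ in squared $L^2(p)$ norm. If finite networks $f_j\in K\mathcal V_1$ converge to $f$, then $D(p_f,p_{f_j})\to0$, so $\nabla f_j\to\nabla f$ in $L^2(p)$ by Proposition 4. The infimum is consequently at most $3K^3\ell$.

For the supremum we use two standard bounds (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). A VC-subgraph class with a square-integrable envelope has expected uniform deviation $O(N^{-1/2})$. A VC class of sets of probability at most $v$ has expected uniform deviation $O(\sqrt{v\log N/N}+\log N/N)$.

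Each function $\chi(w\cdot x+b)$ is an average of half-space indicators. By convexity, the first two terms of $J_{\mathbf u}$ reduce to intersections of two half-spaces and to half-space indicators multiplied by a coordinate. They contribute $C_{d,K}N^{-1/2}$. The divergence reduces to slabs and contributes
$$C_{d,K}\,\ell^{-1}\big(\sqrt{\ell\log N/N}+\log N/N\big).$$
All terms are at most $C_{d,K}\ell$. ∎

## F Background on neural networks

### F.1 Path norms

Cole and Lu measure a shallow map by the maximum, over its outputs, of $\sum_i|a_i|(\|w_i\|_1+|b_i|)$. They measure a composition by the product of these numbers. By induction, a scalar composition of $L$ shallow maps with product at most $K$ lies in $K\mathcal V_L$.

Conversely, take a finite network from the construction of $K\mathcal V_L$. Prepend the map $x\mapsto\kappa(x^+-(-x)^+)$, multiply all biases by $\kappa$, and divide the output by $\kappa$. The function is unchanged, and for small $\kappa$ the product of the $L+1$ norms is at most $3K$.

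The targets of Proposition 1 therefore satisfy their approximation assumption with three hidden layers and path norm $3K$. They are also $C^1$ and Lipschitz. After normalizing the additive constant, they satisfy the assumption of Cole and Lu on the data distribution with arbitrarily small growth parameters $\alpha,\beta$.

The next lemma is the standard convex decomposition of a ReLU network.

**Lemma 5.** Every $f\in K\mathcal V_L$ is a difference of two convex functions such that $f$ and both functions are $K$-Lipschitz for $\|\cdot\|_\infty$.

*Proof.* Take $K=1$. The property holds in $\mathcal V_0$. It survives the activation because $(f_1-f_2)^+=\max(f_1,f_2)-f_2$. It survives absolutely convex combinations, on exchanging $f_1$ and $f_2$ for negative coefficients. It passes to limits by the Arzelà–Ascoli theorem, after normalizing $f_2(0)=0$. ∎

### F.2 Representation of helper functions

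**Lemma 6.** If $\phi\in C^1(\mathbb R)$ has an absolutely continuous derivative and $\phi''\in L^1$, then for $L\ge0$,
$$\|\phi(g)\|_{(L+1)}\le\big(\|\phi'\|_\infty+\|\phi''\|_{L^1}\big)\|g\|_{(L)}.\tag{10}$$
For $0<\delta\le1/8$,
$$\big\|\log\big(1+\delta\theta(g_1)\theta(g_2)\big)\big\|_{(2)}\le C\delta\big(\|g_1\|_{(1)}+\|g_2\|_{(1)}\big).\tag{11}$$

*Proof.* On $[-R,R]$, Taylor's formula reads
$$\phi(u)=\phi(-R)+\phi'(-R)(u+R)^++\int_{-R}^R\phi''(b)(u-b)^+db.$$
Substitute $g$ and let $R\to\infty$ to obtain (10).

For (11) we use Radon inversion, as in Ongie et al. (2020). The function $\Phi(v)=\delta^{-1}\log(1+\delta\theta(v_1)\theta(v_2))$ is supported in a fixed compact set, and each of its derivatives is bounded uniformly in $\delta$. With $e_\alpha=(\cos\alpha,\sin\alpha)$, Fourier inversion gives
$$\Phi(v)=\int_0^\pi F_\alpha(e_\alpha\cdot v)\,d\alpha,\qquad F_\alpha(u)=\frac1{4\pi^2}\int_{\mathbb R}|r|\,\widehat\Phi(re_\alpha)e^{iru}\,dr.$$
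The functions $F_\alpha$ are real and $|F_\alpha'|\le C$. The function $r\mapsto|r|^3\widehat\Phi(re_\alpha)$ is $C^2$, and it and its first two derivatives have uniformly bounded $L^1$ norms. Two integrations by parts give $|F_\alpha''(u)|\le C/(1+u^2)$. Apply (10) to $F_\alpha(g_1\cos\alpha+g_2\sin\alpha)$ and integrate over $\alpha$. ∎

### F.3 Shattering bound

**Lemma 7.** If $K\mathcal V_L$ $a$-shatters $2j$ points of $[-R,R]^d$, then $j\le CK^2R^2L^3\log(2d)/a^2$.

*Proof.* Let $\mathcal H_L$ consist of the bias-free networks with $L$ hidden layers and input $(x,R)$, in which every row of every weight matrix has $\ell_1$ norm at most $1$. Theorem 2 of Golowich et al. (2018) gives, for any $j$ points of the cube,
$$\mathbb E\sup_{g\in\mathcal H_L}\sum_{i=1}^j\xi_ig(x_i)\le2R\sqrt{j(L+2+\log(d+1))}.\tag{12}$$

We claim that, for $z\in\mathcal V_L$, the restriction of $z-z(0)$ to the cube lies in the closure of $(2L+1)\mathcal H_L$. This is clear for $L=0$. On the cube $|z-z(0)|\le R$, so
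$$z^+-z(0)^+=(z-z(0)+b)^+-b^+,$$
where $b$ is $z(0)$ clipped to $[-R,R]$. The constant $R$ belongs to every $\mathcal H_L$. Each layer therefore adds at most $2$ to the factor, which proves the claim.

Now pair the shattered points, and give the two points of the $i$th pair the signs $\xi_i$ and $-\xi_i$. Sum the $2j$ shattering inequalities. The value $g(0)$ cancels within each pair, and the thresholds cancel on averaging over $\xi$. Applying (12) to the first and second points of the pairs separately gives
$$2ja\le4K(2L+1)R\sqrt{j(L+2+\log(d+1))},$$
which is the stated bound. ∎
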